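# On the global optimization of discriminant analysis, mutual information and negentropy for linear feature extraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heteroscedastic discriminant analysis, maximization of mutual information and maximization of negentropy are non-convex problems, normally attacked by local search. We study the sum of the last two criteria, which for gaussian classes is the first, and measure a subspace by how much of this sum it loses. With no parametric assumption on the classes, we construct a geodesically convex program that yields $r$ features whose loss is, up to any prescribed accuracy, at most $(r+1)/(r+1-m)$ times that of the best $m$ features, for all $m\le r$. The factor does not depend on the dimension, the number of classes or the conditioning. The computation takes polynomial time when the classes are gaussians or given gaussian mixtures. Under the Small Set Expansion Hypothesis, the factor is asymptotically optimal for every fixed ratio $r/m>1$, already for heteroscedastic discriminant analysis. The negentropy term cannot be dropped: even if one feature classifies gaussian classes almost perfectly, it is NP-hard to find any fixed number of features with Bayes error below $1-\varepsilon$.

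*Keywords:* Linear feature extraction; Heteroscedastic discriminant analysis; Mutual information; Negentropy; Geodesic convexity; Approximation algorithms

## 1. Introduction

Linear feature extraction replaces an observation by a few linear combinations of its coordinates, chosen to preserve what it says about the class. For gaussian classes with a common covariance matrix, linear discriminant analysis (LDA) optimizes its criterion globally through one eigenvalue problem. Its successors lack this property. Heteroscedastic discriminant analysis (HDA) [2], which has also been studied under other names [3,4], is optimized by local search. So are mutual information with the class (MMI) [5] and negentropy, the classical index of projection pursuit [6].

Petridis and Perantonis [1] showed how these criteria are related. For gaussian classes, HDA is mutual information plus negentropy. MMI is Bayes optimal under their zero information loss (ZIL) model, and HDA is Bayes optimal under the narrower heteroscedastic model of Kumar and Andreou (KAH). They left two questions open: what happens when the models hold only approximately, and whether some tractable criterion has the power of MMI.

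The known global results cover special cases or surrogates. Eigenvalue solutions exist for certain two-class problems [7]. Loog and Duin [8] proposed a spectral heuristic based on matrix logarithms. Zahm et al. [9] minimize a gradient-based upper bound on the loss, which was sharpened and paired with a lower bound in Ref. [10]. Entropy methods for non-gaussian component analysis assume that the model holds exactly [11]. To our knowledge, no polynomial-time method was known to come within a distribution-independent factor of the optimal loss, even for HDA.

This paper addresses both questions by

- showing that mutual information plus negentropy can be optimized globally, with $r$ features losing at most essentially $(r+1)/(r+1-m)$ times as much as the best $m$ features
- showing that this factor is the best possible for HDA, under a standard complexity hypothesis
- showing that mutual information alone admits no such guarantee, even for gaussian classes arbitrarily close to the ZIL model.

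Thus one feature can be found within a factor of essentially 2. Doubling the number of features gives a factor 2, and $O(m/\varepsilon)$ features give a factor $1+\varepsilon$. The main result is Proposition 3.

Several ingredients come from elsewhere. The representation of negentropy as an integrated gap between linear and optimal estimation is due to Guo, Shamai and Verdú [12]. We use the matrix differentiation formulas of Refs. [13,14], which are also basic to stochastic localization [15]. Rescaling space until a scatter matrix is balanced goes back to Tyler [16], and Hardt and Moitra [17] connected such rescaling, and small set expansion, with robust subspace recovery. Optimizing an integral of the objective along rays is a device of non-oblivious local search [18]. The same factor appears in a different problem, column-based matrix approximation [19].

Section 2 fixes the criteria, and Section 3 interprets the loss. Section 4 constructs the convex program. Section 5 contains the algorithm and the two hardness results. Examples and a discussion follow in Sections 6 and 7. The longer proofs are in the Appendix.

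## 2. Foundations

### 2.1. The feature extraction problem

Let $\Omega$ be the class, taking $K\ge1$ values with probabilities $p_k$, and let $X\in\mathbb R^n$ be the observation. We assume that $X$ has finite fourth moments and that each class has a density with finite Fisher information. The class covariance matrices are $\Sigma_k$ and the overall one is $\Sigma$. Logarithms are natural, and $|\cdot|$ denotes the determinant.

All criteria below are affine invariant. Unless stated otherwise, we sphere the observation, so that $\mathbb EX=0$ and $\Sigma=I$. In these coordinates put

$$F=\mathbb E\,\|\nabla_x\log p(X|\Omega)\|^2\ \ge n .$$

For gaussian classes $F=\sum_kp_k\operatorname{tr}\Sigma_k^{-1}$. For gaussian mixtures, $F$ is at most the corresponding average over the components. Only $\log F$ will enter the running time.

A set of $m$ features is given by an $n\times m$ matrix $A$ with orthonormal columns. We complete it to an orthogonal matrix $[A\ B]$ and write $S=A^\top X$ and $Z=B^\top X$. The Bayes error of the features is $P_e(\Omega|S)$.

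### 2.2. The criteria

Let $\mathcal H$ denote entropy, $\mathcal H_g$ the entropy of a gaussian with the same covariance, $\mathcal J=\mathcal H_g-\mathcal H$ negentropy and $\mathcal I$ mutual information. Our criterion is

$$G(A)=\mathcal I(\Omega;S)+\mathcal J(S)=\mathcal H_g(S)-\mathcal H(S|\Omega).\tag{1}$$

It contains three classical criteria:

- For gaussian classes it is the HDA criterion [1, Eq. (33)]:
$$2G(A)=\log|A^\top\Sigma A|-\sum_kp_k\log|A^\top\Sigma_kA| .$$
- For $K=1$ it is negentropy.
- When $X$ itself is gaussian, it is the MMI criterion.

The *loss* of $A$ is

$$D(A)=G(I)-G(A)=\tfrac{n-m}{2}\log 2\pi e-\mathcal H(Z|S,\Omega).\tag{2}$$

Since $G(A)$ is the average Kullback–Leibler (KL) divergence of the class distributions of $S$ from $\mathcal N(0,I)$, adding features cannot increase the loss. We write $D_m$ for the infimum of $D(A)$ over sets of $m$ features. By Stam's inequality [20] and Jensen's inequality,

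$$D_0=G(I)\le\tfrac n2\log(F/n)\le F.\tag{3}$$

## 3. The gaussian noise model and the meaning of the loss

The ZIL model of Ref. [1] requires that $p(\omega|X)$ depend only on $m$ linear features. The following model lies between it and the KAH model.

**Definition 1** (GN model). A joint distribution follows the *gaussian noise model* of dimension $m$ if an invertible linear map splits $X$ into a source in $\mathbb R^m$ and a gaussian noise vector that is independent of the pair (source, class).

The source is unrestricted. The KAH model requires in addition that it be gaussian within each class.

**Proposition 1.** *Let $P$ be the joint distribution of $\Omega$ and $X$. Then $D_m$ is the infimum of $\mathrm{KL}(P\|Q)$ over all GN models $Q$ of dimension $m$. Moreover, for every $A$,*

$$\mathcal I(\Omega;X)-\mathcal I(\Omega;S)\le D(A),\qquad P_e(\Omega|S)-P_e(\Omega|X)\le\sqrt{D(A)/2}.\tag{4}$$

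**Proof.** A GN model with source $S$ consists of an arbitrary law for $(S,\Omega)$ and a gaussian law for $Z$ given $(S,\Omega)$, with mean affine in $S$ and constant covariance. The best choice for the first is the true law. The best choice for the second is $\mathcal N(0,I)$, because $X$ is sphered. The resulting divergence is (2).

The information lost equals $\mathcal H(Z|S)-\mathcal H(Z|S,\Omega)$, which is at most $D(A)$. It also equals the expected divergence of $p(\cdot|X)$ from $p(\cdot|S)$. The increase in Bayes error is at most the expected total variation distance between these posteriors. Pinsker's and Jensen's inequalities finish the proof. □

## 4. Soft features and a convex criterion

### 4.1. Soft features

Instead of keeping or discarding each direction, we observe it with adjustable precision. For $W$ in the set $\mathcal W=\{W:0\prec W\preceq I\}$, put

$$T=W^{-1}-I,\qquad Y_W=T^{1/2}X+\Xi,$$

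where $\Xi\sim\mathcal N(0,I)$ is independent of $(X,\Omega)$. The best linear estimate of $X$ from $Y_W$ has error covariance $W$. An eigenvalue 1 of $W$ marks a discarded direction, and an eigenvalue near 0 marks a direction observed almost exactly. The *soft loss* is

$$\Delta(W)=\tfrac12\log|2\pi eW|-\mathcal H(X|Y_W,\Omega)=D_0+\mathcal I(X;Y_W|\Omega)+\tfrac12\log|W|.\tag{5}$$

For any square matrix $R$ with $RR^\top=W$, define

$$C(R)=R^{-1}\operatorname{Cov}(X|Y_W,\Omega)R^{-\top},\qquad N(R)=I-\mathbb E\,C(R).$$

The matrix $N$ is the relative amount by which the best estimate that knows the class improves on the best linear estimate. Hence $0\preceq N\preceq I$. We accumulate both quantities over all finer precisions:

$$M(R)=\frac12\int_0^1N(\sqrt t\,R)\,\frac{dt}t,\qquad \Psi(W)=\int_0^1\Delta(tW)\,\frac{dt}t.\tag{6}$$

For gaussian classes, $C(R)=(I+R^\top(\Sigma_k^{-1}-I)R)^{-1}$ in class $k$, and so

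$$M(R)=\frac12\sum_kp_k\log\!\big(I+R^\top(\Sigma_k^{-1}-I)R\big).\tag{7}$$

The class means enter this formula through the sphering.

**Lemma 1.** *The function $\Delta$ is continuous, non-negative and non-decreasing on $\mathcal W$. Moreover:*

1. *$\Delta(tW)\le tF$ for $t\le1/2$. The integrals (6) converge, and $\operatorname{tr}M(R)=\Delta(W)$.*
2. *If $0<\theta\le1$ and $A$ spans the eigenvectors of $W$ with eigenvalues below $\theta$, then $\theta D(A)\le\Delta(W)$.*

The next lemma says that every choice of soft features gives a lower bound on the loss of every subspace.

**Lemma 2.** *Let $RR^\top\in\mathcal W$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $M(R)$. For every $m$,*

$$D_m\ge\lambda_{m+1}+\dots+\lambda_n\ge\Delta(W)-m\lambda_1.\tag{8}$$

The bound is strongest when the top of the spectrum is flat. We can arrange this because $M$ is a gradient. Recall that the geodesics of the positive definite cone are the curves $W_s=Re^{sH}R^\top$ with $H$ symmetric. The geodesic between two points of $\mathcal W$ stays in $\mathcal W$, since weighted geometric means of matrices are dominated by the arithmetic ones.

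**Lemma 3.** *Put $R_s=Re^{sH/2}$ and $g(s)=\Psi(W_s)$. On any compact interval where $W_s\in\mathcal W$, the function $g$ has a Lipschitz derivative, and*

$$g'(s)=\operatorname{tr}\big(HM(R_s)\big),\qquad 0\le g''(s)\le2\operatorname{tr}\big(H^2M(R_s)\big)\quad\text{a.e.}\tag{9}$$

The three lemmas are proved in Appendices A.1–A.3.

### 4.2. The criterion

For $\tau>0$, consider the problem of minimizing

$$\Phi_\tau(W)=\Psi(W)-\tau\log|W|\qquad\text{over }W\in\mathcal W.\tag{10}$$

**Proposition 2.** *The function $\Phi_\tau$ is geodesically convex and attains its minimum. Let $W$ be a minimizer, let $A$ span the range of $I-W$, and let $\rho$ be the dimension of this range. For every $m$,*

$$D(A)\le D_m+m\tau,\qquad D_m\ge(\rho-m)\tau.$$

*In particular, $D(A)\le\frac{\rho}{\rho-m}D_m$ for all $m<\rho$.*

**Proof.** Convexity follows from Lemma 3, since $\log|W|$ is affine along geodesics. The minimum exists because $\Psi$ is continuous and non-negative, while $-\log|W|\to\infty$ as $W$ becomes singular.

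Take $R=W^{1/2}$ and $M=M(R)$. The derivative of $\Phi_\tau$ in direction $H$ is $\operatorname{tr}(H(M-\tau I))$. Every direction $H=-uu^\top$ is feasible, so $M\preceq\tau I$. The direction $H=AA^\top$ is feasible too, so $\operatorname{tr}M\ge\operatorname{tr}(A^\top MA)\ge\rho\tau$.

By Lemma 1, both $D(A)$ and $\rho\tau$ are at most $\Delta(W)$. By Lemma 2, $\Delta(W)\le D_m+m\tau$. □

## 5. Global optimization and its limits

### 5.1. A polynomial-time algorithm

Fix $0<\tau\le F$ and a step size $0<\delta\le1/80$. Start from $W=(\tau/2F)I$ and repeat the following.

1. Put $R=W^{1/2}$. Compute a symmetric $\hat M$ within $\delta\tau$ of $M(R)$ in spectral norm. Let $\Pi$ be the projection onto the eigenvectors of $W$ with eigenvalues below $e^{-\delta}$, and let $\rho$ be its rank.
2. If $\hat M$ has a unit eigenvector $u$ with eigenvalue above $(1+5\delta)\tau$, replace $W$ by $Re^{-\delta uu^\top}R$.
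3. Otherwise, if $\operatorname{tr}(\Pi\hat M)<(1-5\delta)\tau\rho$, replace $W$ by $Re^{\delta\Pi}R$.
4. Otherwise stop, and return a basis $A$ of the range of $\Pi$.

Step 2 observes a direction more precisely. Step 3 gives back precision that is not worth its cost. Both keep $W$ in $\mathcal W$.

**Lemma 4.** *The iteration stops after at most $\delta^{-2}(1+n\log(2F/\tau))$ updates. Its output satisfies, for every $m$,*

$$D(A)\le e^{\delta}\big[D_m+(1+6\delta)m\tau\big],\tag{11}$$

$$D_m\ge\big[(1-6\delta)\rho-(1+6\delta)m\big]\tau.\tag{12}$$

The proof is in Appendix A.4. In the running times below we count arithmetic operations, elementary functions, symmetric eigendecompositions and random draws.

**Proposition 3.** *Let $1\le r<n$ and $0<\varepsilon,\eta\le1$. With $O(nr^3\varepsilon^{-3}\log^2(F/\eta))$ approximate evaluations of $M$, one can find $r$ features $A$ such that*

$$D(A)\le(1+\varepsilon)\,\frac{r+1}{r+1-m}\,D_m+\eta\qquad\text{for all }1\le m\le r.\tag{13}$$

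*For gaussian classes, that is, for HDA, the algorithm is deterministic and runs in time polynomial in $n$, $K$, $1/\varepsilon$ and $\log(F/\eta)$.*

*If each class is a given gaussian mixture, it succeeds with probability at least $0.99$ in time polynomial in $n$, the number of components, $1/\varepsilon$, $1/\eta$ and $\log F$.*

**Proof.** Put $\delta=\varepsilon/(40(r+1))$ and $\tau_j=Fe^{-j\delta}$. Let $J$ be the first index with $\tau_J\le\eta/(2r)$. Let $A_0$ be the empty set of features. By (3), it satisfies (11) with $\tau=\tau_0$ for all $m\ge1$. For $j=1,\dots,J$, run the iteration with $\tau_j$, obtaining $A_j$ of dimension $\rho_j$.

If all $\rho_j\le r$, return $A_J$. Then (11) gives $D(A_J)\le e^\delta D_m+\eta$.

Otherwise let $j$ be the first index with $\rho_j\ge r+1$, and return $A_{j-1}$. By (12),

$$D_m\ge\big[r+1-m-12\delta(r+1)\big]\tau_j\ge(1-0.3\varepsilon)(r+1-m)\tau_j .$$

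Inserting this in (11), with $\tau_{j-1}=e^\delta\tau_j$, gives

$$D(A_{j-1})\le\frac{e^{8\delta}}{1-0.3\varepsilon}\cdot\frac{r+1}{r+1-m}\,D_m .$$

Since $8\delta\le0.1\varepsilon$, the first factor is at most $1/(1-0.4\varepsilon)\le1+\varepsilon$. If fewer than $r$ features were returned, add arbitrary ones.

The number of evaluations follows from Lemma 4. For gaussian classes they are given by (7). For mixtures they are obtained by simulation, as shown in Appendix A.5. □

This yields a robust and algorithmic form of the Bayes optimality of HDA proved in Ref. [1, Proposition 5].

**Corollary 1.** *Suppose that $\mathrm{KL}(P\|Q)\le\nu$ for some GN model $Q$ of dimension $m$, where $1\le m\le r$. Put $c=(1+\varepsilon)(r+1)/(r+1-m)$. The features of Proposition 3 lose at most $c\nu+\eta$ nats of information about the class, and raise the Bayes error by at most $\sqrt{(c\nu+\eta)/2}$.*

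*If $Q$ is a KAH model, the same bounds hold for the features computed through (7) from the class probabilities, means and covariances alone, even when the true classes are not gaussian.*

**Proof.** The first statement combines Propositions 1 and 3.

For the second, let $P^g$ have gaussian classes with the same probabilities, means and covariances as $P$, and let $D^g$ be its loss. Since $\log(P^g/Q)$ is quadratic within each class,

$$\nu\ge\mathcal J(X|\Omega)+\mathrm{KL}(P^g\|Q)\ge\mathcal J(X|\Omega)+D^g_m .$$

By (1), $D(A)=D^g(A)+\mathcal J(X|\Omega)-\mathcal J(S|\Omega)$. Hence $D(A)\le cD_m^g+\eta+\mathcal J(X|\Omega)\le c\nu+\eta$, and (4) applies. □

### 5.2. Optimality of the factor

The Small Set Expansion Hypothesis [21] asserts the following. For each $\gamma>0$ there is $\alpha>0$ for which it is NP-hard to distinguish regular graphs in which some set containing a fraction $\alpha$ of the vertices has edge expansion at most $\gamma$ from those in which all such sets have expansion at least $1-\gamma$.

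**Proposition 4.** *Assume the Small Set Expansion Hypothesis, and fix $0<\beta<1$ and $\gamma>0$. Given zero-mean gaussian classes, integers $r$ and $m=\lfloor\beta r\rfloor$, and a number $c\ge1$, it is NP-hard to distinguish*

$$D_m\le c\qquad\text{from}\qquad D_r\ge\Big(\frac1{1-\beta}-\gamma\Big)c .$$

The proof is in Appendix A.6. As $r$ grows, $(r+1)/(r+1-m)$ tends to $1/(1-\beta)$. Under the hypothesis, Propositions 3 and 4 therefore determine the optimal approximation factor for HDA at every fixed ratio $r/m>1$.

### 5.3. Mutual information alone

One might hope to replace closeness to the GN model in Corollary 1 by closeness to the ZIL model. This is impossible, by an NP-hardness result that needs no further hypothesis.

**Proposition 5.** *Fix an integer $r\ge1$ and $0<\varepsilon<1/2$. Given equiprobable gaussian classes, it is NP-hard to distinguish the following cases.*

1. *A single feature $u$ has $P_e(\Omega|u^\top X)\le\varepsilon$ and $\mathcal H(\Omega|u^\top X)\le\varepsilon$.*
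2. *Every set of $r$ features has Bayes error at least $1-\varepsilon$.*

The proof is in Appendix A.7. In the first case one feature loses at most $\varepsilon$ nats. Any features losing less than $\log(1/\varepsilon)-\varepsilon$ nats would then have Bayes error below $1-\varepsilon$, because $1-P_e(\Omega|S)\ge e^{-\mathcal H(\Omega|S)}$. The Bayes error of given features can be estimated by simulation. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method approximates the information loss within any constant factor, even with any constant multiple of the number of features.

## 6. Examples

**Example 1.** Suppose that the classes are gaussian with a common covariance matrix, whose inverse after sphering is $\operatorname{diag}(\ell_1,\dots,\ell_n)$. The $\ell_i\ge1$ are the LDA eigenvalues. Let $W$ be diagonal, with $w_i=(e^{2\tau}-1)/(\ell_i-1)$ if $\ell_i>e^{2\tau}$ and $w_i=1$ otherwise.

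By (7), $M\preceq\tau I$, with equality on the range of $I-W$. These are the first-order conditions of (10), so $W$ is a minimizer. The selected directions are those with $\ell_i>e^{2\tau}$. Criterion (10) thus reduces to LDA.

**Example 2.** The method of Ref. [9], applied to the loss (2) for gaussian classes, keeps the leading eigenvectors of $\sum_kp_k\Sigma_k^{-1}-I$ in sphered coordinates. Before sphering, take two classes of probability $(1-p)/2$ with means $\pm e_1$ and unit covariance. Add a third, of probability $p$, with mean zero, variance 1 along $e_1$ and variance $p^2$ along the other axes.

For small $p$ the method ranks $e_1$ last. Even with $n-1$ features it loses $\frac12\log(2-p)$, whereas $e_1$ alone loses $O(np\log(1/p))$. The ratio is unbounded.

**Example 3.** It is not enough to diagonalize $M(I)=-\frac12\sum_kp_k\log\Sigma_k$ once, in the spirit of Ref. [8]. Take unit vectors $v_1,v_2\in\mathbb R^2$ at angle $\pi/4$. Before sphering, let three zero-mean gaussian classes have inverse covariances $I+Lv_1v_1^\top$, $I+Lv_2v_2^\top$ and $I$, with probabilities $1/2$, $p$ and $1/2-p$.

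As $L\to\infty$, the matrix $M(I)/\log L$ tends to a positive combination of the projections onto the two sphered feature directions. These are neither parallel nor orthogonal, so the leading eigenvector is neither of them. Its loss is asymptotic to $(\frac14+\frac p2)\log L$, while that of $v_1$ is asymptotic to $\frac p2\log L$. The ratio is unbounded as $p\to0$. Proposition 3 guarantees a factor of essentially 2.

## 7. Discussion and prospects

### 7.1. Certificates and ordered features

Lemma 2 holds for every $W$, however obtained. It can therefore bound the distance from the global optimum of a solution found by any other method. Local search started from our features preserves (13).

LDA also orders its features, and this can be imitated. Concatenate the outputs of Proposition 3 for $r=1,3,7,\dots$. For $\ell>4m$, the first $\ell$ features contain an output with $r+1>\ell/4$. They satisfy (13) with $\ell/(\ell-4m)$ in place of $(r+1)/(r+1-m)$.

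### 7.2. Supervised and unsupervised extraction

Ref. [1] observed that under the KAH model the source can be found without labels, by maximizing negentropy. Taking $K=1$ in Proposition 3 makes this approximately solvable for any given gaussian mixture. Thus negentropy is tractable in the sense of (13), and so is its sum with mutual information. By Proposition 5, their difference is not.

### 7.3. Prospects

Our results concern optimization for a given distribution. For HDA, sample means and covariances define such an instance directly. For general classes one needs the estimation errors in (6), and learning them from samples alone faces the known obstacles to non-gaussian component analysis [22].

Two complexity questions remain. We do not know whether Proposition 4 holds without the Small Set Expansion Hypothesis. Nor do we know how far the factor $m+1$ for exactly $m$ features can be lowered, although under that hypothesis it cannot be made constant.

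## Summary

Mutual information plus negentropy contains HDA and entropy-based projection pursuit as special cases. Its loss is the divergence from a model with gaussian noise, and it bounds the loss of class information. Replacing subspaces by noisy observations, and integrating the loss over precisions, gives a geodesically convex criterion that extends LDA. It yields $r$ features within a factor of essentially $(r+1)/(r+1-m)$ of the best $m$. This factor is asymptotically optimal under the Small Set Expansion Hypothesis. No constant factor is attainable for mutual information alone unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## Appendix A. Proofs

We use the following formulas for gaussian channels [12–14]. Let $V$ be any side variable and $Y=T^{1/2}X+\Xi$, with $\Xi$ independent of $(X,V)$. Put $\Gamma=\operatorname{Cov}(X|Y,V)$. For $T\succ0$,

$$d\,\mathcal I(X;Y|V)=\tfrac12\operatorname{tr}(\mathbb E\Gamma\,dT),\qquad d\,\mathbb E\Gamma=-\mathbb E[\Gamma\,dT\,\Gamma].\tag{A.1}$$

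The versions with $V$ follow from the usual ones by conditioning. The mutual information is continuous up to singular $T$, since adding $T'\succeq0$ to $T$ increases it by at most $\frac12\operatorname{tr}T'$.

Along $R_s=Re^{sH/2}$ we have $dT/ds=-R_s^{-\top}HR_s^{-1}$. For $W_s\prec I$, Eqs. (5) and (A.1) give

$$\frac{d\Delta}{ds}=\tfrac12\operatorname{tr}(HN),\qquad \frac{dN}{ds}=\mathbb E\big[\tfrac12(HC+CH)-CHC\big].\tag{A.2}$$

Taking $H=I$, with $N$ and $C$ evaluated at $\sqrt t\,R$ for $0<t<1$, we obtain

$$t\,\partial_t\Delta(tW)=\tfrac12\operatorname{tr}N,\qquad t\,\partial_tN=\mathbb E[C-C^2]=N-\mathbb E(I-C)^2.\tag{A.3}$$

### A.1. Proof of Lemma 1

Continuity follows from (5). The linear estimate has error covariance $W$, so the gaussian maximum entropy bound gives $\Delta\ge0$. By (A.1), $d\Delta=\frac12\operatorname{tr}((\mathbb E\Gamma-W)\,dT)$, and $\mathbb E\Gamma\preceq W$. Thus $\Delta$ is non-increasing in $T$ and non-decreasing in $W$.

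Let $t\le1/2$ and $\sigma^2=t/(1-t)$. By (5),

$$\Delta(tI)=\mathcal H(X+\sigma\Xi|\Omega)-\mathcal H(X|\Omega)+\tfrac n2\log(1-t)\le\tfrac12\sigma^2F\le tF .$$

Here we used de Bruijn's identity and the fact that Fisher information decreases under convolution [20]. Monotonicity gives $\Delta(tW)\le tF$, so the integral defining $\Psi$ converges uniformly. Integrating the first equation of (A.3) gives $\operatorname{tr}M(R)=\Delta(W)$. Since $N\succeq0$, the integral defining $M$ converges uniformly too.

By (A.3), $N/t$ is non-increasing in $t$. So $t\mapsto\Delta(tW)$ is concave, with limit 0 at $t=0$. Consequently, for $0<t<1$,

$$\Delta(tW)\ge t\Delta(W),\qquad \operatorname{tr}N(\sqrt t\,R)\le2\Delta(tW).\tag{A.4}$$

For part 2, let $A$ have $d$ columns. Choose $0<c\le1$ so small that $W'=cAA^\top+BB^\top$ satisfies $W\succeq\theta W'$. Then $\Delta(W)\ge\Delta(\theta W')\ge\theta\Delta(W')$. Since $Y_{W'}$ depends on $X$ only through $S$,

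$$\mathcal H(X|Y_{W'},\Omega)=\mathcal H(S|Y_{W'},\Omega)+\mathcal H(Z|S,\Omega)\le\tfrac d2\log(2\pi ec)+\mathcal H(Z|S,\Omega).$$

By (2) and (5), this says that $\Delta(W')\ge D(A)$. □

### A.2. Proof of Lemma 2

Fix any $m$ features $A$, and put $V=(S,\Omega)$. The loss that remains when both $S$ and $Y_W$ are observed is

$$\Delta_A(W)=D(A)+\mathcal I(X;Y_W|V)-\tfrac12\log|B^\top W^{-1}B| .$$

Given $V$, observing $Y_W$ is equivalent to observing $T^{1/2}BZ+\Xi$. Also, $B^\top W^{-1}B=I+B^\top TB$. Since $Z$ has unit covariance, the gaussian channel bound gives

$$\mathcal I(X;Y_W|V)\le\tfrac12\log|B^\top W^{-1}B| ,$$

and so $\Delta_A(W)\le D(A)$. On the other hand, by (2),

$$\Delta_A(W)=\tfrac12\log\big|2\pi e(B^\top W^{-1}B)^{-1}\big|-\mathcal H(Z|Y_W,V)\ge0,$$

because $(B^\top W^{-1}B)^{-1}$ is the error covariance of a linear estimate of $Z$ from $(S,Y_W)$.

Put $C_A=t^{-1}R^{-1}\operatorname{Cov}(X|Y_{tW},V)R^{-\top}$. By (A.1),

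$$t\,\partial_t\Delta_A(tW)=\tfrac12\big(n-m-\operatorname{tr}\mathbb EC_A\big).$$

Let $\Pi$ be the orthogonal projection onto the column space of $R^{-1}B$. It has rank $n-m$ and does not depend on $t$. Since $V$ determines $S$, the range of $C_A$ lies in that of $\Pi$. Since $V$ includes $\Omega$, we also have $\mathbb EC_A\preceq\mathbb EC(\sqrt t\,R)$. Therefore

$$\operatorname{tr}\mathbb EC_A=\operatorname{tr}(\Pi\,\mathbb EC_A)\le n-m-\operatorname{tr}\big(\Pi N(\sqrt t\,R)\big).$$

It follows that $t\,\partial_t\Delta_A(tW)\ge\frac12\operatorname{tr}(\Pi N(\sqrt t\,R))$. Integrating against $dt/t$, and using $0\le\Delta_A\le D(A)$, gives

$$D(A)\ge\operatorname{tr}(\Pi M(R))\ge\lambda_{m+1}+\dots+\lambda_n .$$

The second inequality in (8) follows from $\operatorname{tr}M(R)=\Delta(W)$. □

### A.3. Proof of Lemma 3

Evaluate $N$ and $C$ at $\sqrt t\,R_s$. By (A.2) and (A.3), with $\|\cdot\|_{\rm Fr}$ the Frobenius norm,

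$$\partial_s\operatorname{tr}(HN)=\mathbb E\operatorname{tr}(H^2C-HCHC)=\operatorname{tr}(H^2\,t\partial_tN)+\tfrac12\mathbb E\|HC-CH\|_{\rm Fr}^2 .$$

Replacing $C$ by $I-C$ changes only the sign of the commutator. Thus the last term lies between 0 and

$$2\,\mathbb E\|H(I-C)\|_{\rm Fr}^2=2\operatorname{tr}\big(H^2(N-t\partial_tN)\big).$$

Hence

$$\operatorname{tr}(H^2\,t\partial_tN)\le\partial_s\operatorname{tr}(HN)\le2\operatorname{tr}(H^2N)-\operatorname{tr}(H^2\,t\partial_tN).\tag{A.5}$$

Define $g_a$ and $M_a$ by restricting the integrals (6) to $[a,1-a]$. By (A.2), $g_a'=\operatorname{tr}(HM_a(R_s))$. Integrate (A.5) against $dt/2t$ over this interval. The boundary term at $1-a$ can be dropped in both inequalities, since $N\succeq0$. We obtain

$$-b_a\le g_a''\le2\operatorname{tr}(H^2M(R_s))+b_a,\qquad b_a=\tfrac12\operatorname{tr}\big(H^2N(\sqrt a\,R_s)\big).$$

By (A.4) and Lemma 1, $b_a\le aF\|H\|^2$. As $a\to0$, we have $g_a\to g$ and $M_a\to M$ uniformly. This proves the formula for $g'$. Integrating the last display in $s$ and passing to the limit gives, for $s_1<s_2$,

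$$0\le g'(s_2)-g'(s_1)\le2\int_{s_1}^{s_2}\operatorname{tr}(H^2M(R_s))\,ds,$$

which is the remaining claim. □

### A.4. Proof of Lemma 4

We show that each update lowers $\Phi_\tau$ by at least $\delta^2\tau$.

In Step 2, take $H=-uu^\top$ and $q(s)=u^\top M(R_s)u$. Then $q(0)\ge(1+4\delta)\tau$, and $q'\ge-2q$ by (9). On $[0,\delta]$ we therefore have

$$q\ge e^{-2\delta}(1+4\delta)\tau\ge(1+\delta)\tau .$$

The derivative of $\Phi_\tau$ along the step is $\tau-q\le-\delta\tau$.

In Step 3 we must have $\rho\ge1$. Take $H=\Pi$ and $q(s)=\operatorname{tr}(\Pi M(R_s))$. Then $q(0)\le(1-4\delta)\tau\rho$ and $q'\le2q$. On $[0,\delta]$,

$$q\le e^{2\delta}(1-4\delta)\tau\rho\le(1-\delta)\tau\rho .$$

The derivative of $\Phi_\tau$ is $q-\tau\rho\le-\delta\tau$.

By Lemma 1, the initial value of $\Phi_\tau$ is at most $\tau(1+n\log(2F/\tau))$. Since $\Phi_\tau\ge0$, the bound on the number of updates follows.

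At termination, $M\preceq(1+6\delta)\tau I$ and $\Delta(W)\ge\operatorname{tr}(\Pi M)\ge(1-6\delta)\tau\rho$. Lemma 2 gives $\Delta(W)\le D_m+(1+6\delta)m\tau$, which proves (12). Lemma 1 with $\theta=e^{-\delta}$ then gives (11). □

### A.5. Evaluation of $M$ for gaussian mixtures

Given $Y_W$ and $\Omega$, the posterior of $X$ is an explicit gaussian mixture. Thus $C(R)$ can be simulated in polynomial time.

Put $a=\delta\tau/(2F)$ and $\ell=\log(1/a)$. The part of the integral for $M$ over $(0,a)$ is positive semidefinite, with trace $\Delta(aW)\le\delta\tau/2$. Draw $t$ with density $1/(\ell t)$ on $[a,1]$. Then $\frac\ell2(I-C(\sqrt t\,R))$ is an unbiased estimate of the rest. By (A.3) and (A.4), its expected squared Frobenius norm is at most

$$\frac\ell4\int_0^1\operatorname{tr}\mathbb E(I-C)^2\,\frac{dt}t\le\frac\ell2\operatorname{tr}M(R)\le\frac{\ell D_0}2 .$$

By Chebyshev's inequality, the average of $k$ independent estimates deviates from its mean by more than $\delta\tau/2$ with probability at most $2\ell D_0/(k\delta^2\tau^2)$. Here $D_0\le\frac n2\log(F/n)$ and $\tau\ge\eta/(4r)$. A union bound over the evaluations shows that polynomially many samples suffice. □

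### A.6. Proof of Proposition 4

Both hardness proofs use an elementary bound. Let $n\ge2$ and $U\ge1$, and put $\theta=(nU)^{-n-1}$. A matrix with linearly independent columns in $\mathbb Z^n$, each of norm at most $U$, has Gram determinant at least 1 and singular values at most $nU$. Its smallest singular value therefore satisfies

$$\sigma_{\min}>\sqrt n\,\theta.\tag{A.6}$$

*The graph problem.* Manurangsi [23] proved the following under the Small Set Expansion Hypothesis. We state his biclique result for the complementary graph. For every $\delta>0$, given a bipartite graph with sides of equal size, it is NP-hard to distinguish two cases:

- (Yes) There are a left set $V_1$ and a right set $V_2$, each of density at least $\frac12-\delta$, with no edge between them.
- (No) Any left set and right set, each of density at least $\delta$, are joined by an edge.

We may assume that the graph is large and, by shrinking the sets, that the densities in the Yes case are within $\delta$ of $\frac12$.

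Choose a dyadic number $\beta'=1-h/2^j$ slightly below $\beta$, and then a small $\delta$. Form the product graph on $j$-tuples, in which two tuples are adjacent if they are adjacent in every coordinate. Let $n$ be the size of each side.

In the No case, any two sets of density at least $j\delta$ on opposite sides are joined by an edge. Indeed, in each set the first coordinates whose fibres have density at least $(j-1)\delta$ form a set of density at least $\delta$. Choose an adjacent pair of such coordinates and use induction.

In the Yes case, assign to a left tuple $x$ and a right tuple $y$ the numbers

$$b(x)=\sum_{i=1}^j2^{i-1}\mathbf 1[x_i\in V_1],\qquad b'(y)=\sum_{i=1}^j2^{i-1}\mathbf 1[y_i\notin V_2].$$

Adjacent tuples satisfy $b(x)\le b'(y)$. For random tuples, both numbers are within $j\delta$ of uniform in total variation. So the left set $\{b\ge h\}$, of density at least $\beta'-j\delta$, has all its neighbours in the right set $\{b'\ge h\}$, of density at most $\beta'+j\delta$.

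Put $r=\lfloor(1-j\delta)n\rfloor$ and $m=\lfloor\beta r\rfloor$. For small $\delta$ and large $n$, we have $m\ge(\beta'+j\delta)n$.

*From graphs to vectors.* Number the right vertices $1,\dots,n$. For each left vertex $x$ and each $s=1,\dots,\lceil n/\delta\rceil$, form the vector $\sum_{i\sim x}s^{i-1}e_i$. Call these vectors $v_1,\dots,v_q$, and let $U$ bound their norms. Let $o_d$ be the least fraction of them lying outside a subspace of dimension $d$.

In the Yes case, a coordinate subspace shows that $o_m\le1-\beta'+j\delta$.

In the No case, the orthogonal complement of any $r$-dimensional subspace involves at least $j\delta n$ coordinates. All but a fraction $j\delta$ of the left vertices $x$ are adjacent to one of these coordinates. For such $x$, some $z$ in the complement makes $\sum_{i\sim x}z_is^{i-1}$ a non-zero polynomial in $s$, which has fewer than $n$ roots. Hence $o_r\ge1-(j+1)\delta$.

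*From vectors to classes.* Take the classes $\mathcal N(0,(I+Lv_kv_k^\top)^{-1})$, each with probability $1/(2q)$, and the class $\mathcal N(0,I)$ with probability $1/2$. We do not sphere. The identity $|\Sigma|/|A^\top\Sigma A|=1/|B^\top\Sigma^{-1}B|$, applied also to each $\Sigma_k$, gives

$$2D(A)=\frac1{2q}\sum_k\log\big(1+L\|B^\top v_k\|^2\big)-\log|B^\top\Sigma^{-1}B| .$$

Since $I/2\preceq\Sigma\preceq I$, the last logarithm lies in $[0,n\log2]$. If $A$ has $d$ columns, the vectors with $\|B^\top v_k\|\le\theta$ span at most $d$ dimensions, by (A.6). For $L\ge\theta^{-2}$ it follows that

$$o_d\log(L\theta^2)-2n\log2\le4D_d\le o_d\log(1+LU^2).$$

A large $L$ of polynomial bit length therefore ensures $|4D_d/\log L-o_d|\le\delta$ for all $d$. The ratio between the bound on $D_r$ in the No case and the bound on $D_m$ in the Yes case is

$$\frac{1-(j+2)\delta}{1-\beta'+(j+1)\delta}.$$

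This exceeds $1/(1-\beta)-\gamma$ when $\beta'$ is close enough to $\beta$ and $\delta$ is small enough. □

### A.7. Proof of Proposition 5

Choose integers $Q\ge3/\varepsilon$ and $t>r$ with $t^r2^{r-t}\le\varepsilon/3$. Let $\xi\le\varepsilon/(3Q)$ be a small positive rational.

Guruswami and Raghavendra [24] proved that, for all $\alpha,\alpha'>0$, it is NP-hard to distinguish systems of rational linear equations in which a fraction $1-\alpha$ can be satisfied from those in which at most a fraction $\alpha'$ can. We take $\alpha=\xi/t$ and $\alpha'=1/2$. Write the equations as $a_i^\top u=0$, subject to $u_1=1$, with $a_i\in\mathbb Z^n$ of norm at most $U$.

We need two consequences of (A.6).

(a) A solvable subsystem has a solution with $\|u\|\le1/\theta$. To see this, apply (A.6) to $e_1$ together with a maximal independent set of its vectors.

(b) If $u_1=1$, the equations with $|a_i^\top u|\le\theta$ have a common exact solution. Otherwise $e_1=\sum_i\lambda_ia_i$ for an independent set of them, and $1=u_1\le\sqrt n\,\theta/\sigma_{\min}<1$.

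Number all $t$-tuples of equations by $b=1,2,\dots$. For each $b$ and each $\ell\in\{1,\dots,Q\}$, create a gaussian class with mean $(\Lambda b+\ell)e_1$ and covariance

$$\Sigma_b=(\xi\theta)^{-2}\sum_{i\in b}a_ia_i^\top+(\xi\theta)^2I .$$

Let $K$ be the number of classes, and put $\sigma=1+\sqrt t\,U/(\xi\theta^2)$. Take an integer $\Lambda\ge2Q+2\sigma\sqrt{K/\xi}$ of polynomial bit length.

*Almost satisfiable systems.* Take a solution $u$ as in (a). In class $(b,\ell)$, the feature $u^\top X$ has mean $\Lambda b+\ell$ and standard deviation at most $\sigma$. For a fraction at least $1-\xi$ of the tuples, all equations are satisfied and the standard deviation is at most $\xi$.

By Chebyshev's inequality, $b$ can be decoded with error at most $\xi/K$. Given $b$, the index $\ell$ can be decoded with error at most $\xi+4\xi^2$. Apply Fano's inequality to $b$ and to $\ell$ separately. Both the Bayes error and $\mathcal H(\Omega|u^\top X)$ tend to zero with $\xi$, uniformly in $K$. This gives case 1.

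*At most half satisfiable systems.* Fix a feature subspace of dimension $r$. Call a tuple $b$ *open* if the subspace contains a vector $u$ with $u_1=1$ and $|a_i^\top u|\le\theta$ for all $i\in b$.

For an open tuple, consider the shortest such $u$. By the optimality conditions and Carathéodory's theorem, it is already the shortest vector satisfying the constraints at some $r$ positions of the tuple. For a random tuple and a fixed set of $r$ positions, that vector is independent of the other $t-r$ equations. By (b), it satisfies each of their constraints with probability at most $1/2$. The fraction of open tuples is therefore at most $\binom tr2^{r-t}\le\varepsilon/3$.

If $b$ is not open, every $u$ in the subspace satisfies $u^\top\Sigma_bu\ge u_1^2/\xi^2$. The $Q$ projected classes belonging to $b$ are then within Mahalanobis distance $Q\xi$ of one another, and hence within total variation distance $Q\xi$. Even a classifier that is told $b$ identifies $\ell$ with probability at most $1/Q+Q\xi\le2\varepsilon/3$. The overall accuracy is at most $\varepsilon$, which is case 2. □
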